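\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\DO}{\mathsf{do}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{D_{\rm KL}}

\title{Hierarchical Causal Bandits with Many Contexts:\\ Minimax Regret and the Value of Sharing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hierarchical causal bandit of Song, Rini and Xu, a context with $K$ values makes the arms dependent, while the reward depends on the arms alone. The known regret bounds are far apart when $K$ is large. We introduce an explicit rate $\rho_T$, computed from the distributions of the arms' propensities. For mildly separated contexts, we prove that $\rho_T$ is the minimax simple regret up to absolute constants, for every $K$ and every horizon $T$. Without separation, an agent can gain by sharing data across contexts, and we determine the largest possible gain. The squared regret can fall by a factor of order $L/\log(1+L)$, where $L=\log(1+K\rho_T)/\rho_T$, and never by more. At high accuracy this factor is $K/\log K$. Finally, in every fully observed causal network whose arms are parents of the reward, the minimax regret lies between $\rho_T^{3/2}$, up to logarithms, and $\rho_T$. Hierarchical bandits attain both exponents.
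\end{abstract}

\section{Introduction}

In a causal bandit, an agent experiments on a network of random variables for $T$ rounds and then recommends an intervention. Its simple regret is the expected shortfall in reward of this recommendation. The agent sees the whole network after each experiment, so one round can be informative about many interventions. How informative it is depends on the distribution of the variables.

For independent arms, Lattimore, Lattimore and Reid \cite{LLR} identified the relevant feature of this distribution, up to a logarithm. It is a number $m$ that counts the highly biased arms. To approach dependent arms, Song, Rini and Xu \cite{SRX} proposed the hierarchical causal bandit (HCB). There, the $N$ arms are independent given a context $S$ with $K$ values, and the reward is an arbitrary function of the arms. The appeal of the model is that large $K$ allows any joint distribution of the arms.

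Large $K$ is also where the analysis of \cite{SRX} is loose. Let context $s$ have probability $\alpha_s$ and hardness $m_s$. The upper bound of \cite{SRX} has order $K\sqrt{\sum_s\alpha_sm_s\log(NT)/T}$. The lower bound, proved for two contexts, has order $\sqrt{\max_s\alpha_s^2m_s/T}$. From the binary case, the authors conclude that the worst context determines the hardness, and that data from one context is of little use in another even though the reward function is the same. They leave open the case $K>2$, the logarithmic gap, and the extension to deeper networks. This paper asks what determines the regret when there are many contexts, and how much can then be gained by sharing data among them.

\paragraph{Summary of Main Contributions}
We define a rate $\rho_T$ from the distribution, across contexts, of the probability that each arm takes each value. It bounds the regret from above in every causal network. For an HCB in which any two contexts differ appreciably on logarithmically many arms, we prove a matching lower bound. The constants are absolute, and the result holds for all $K$, all finite arm alphabets and all horizons. The rate is not a function of the numbers $\alpha_s$ and $m_s$.

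We then remove the separation condition. The conclusion of \cite{SRX} about sharing fails for many contexts: sharing can reduce the squared regret by a factor of order $K/\log K$. We find the largest possible factor for every $K$ and every accuracy, again up to absolute constants. The lower bound rests on two ideas. The reward function infers the context twice, from disjoint sets of arms, so that no single intervention can deceive it. A potential function then limits how often this inference can fail.

Last, we allow any number of layers and any causal influence among the arms. As long as the arms are parents of the reward, no algorithm has regret much below $\rho_T^{3/2}$, even if it may manipulate the context or set many variables at once.

Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:main} states the results. After the preliminaries in Sec.~\ref{sec:prelim}, Secs.~\ref{sec:upper}--\ref{sec:sharp} give the main proofs, and Sec.~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

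\subsection{Related work}

The closest works are \cite{SRX} and \cite{LLR}. For general graphs with known distributions, \cite{LLR} gives an importance sampling algorithm and leaves the lower bound open. Related capacity bounds for cumulative regret appear in \cite{ECMR}. Unknown distributions are treated in \cite{Yabe,NPS,MNS,XC,JEK}. In particular, Maiti, Nair and Sinha \cite{MNS} and Xiong and Chen \cite{XC} extend $m$ to general graphs by assigning one observation probability to each arm or action. Their upper bounds carry logarithmic factors, and their lower bounds concern particular families of instances. Our rate uses the whole distribution of each conditional probability, and our lower bounds hold for each fixed distribution of the arms. The works \cite{MMSB,SEK} also involve contexts, but their goal is to recommend a separate action for each context.

For estimating the value of one policy from passive data, Ma, Zhu, Jiao and Wainwright \cite{MZJW} found the minimax rate at all sample sizes. Our treatment of a single action is a version of their trade-off between variance and truncation bias.

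We borrow several tools. Our estimator uses the implicit exploration weights of \cite{KNVM}. The analysis of our greedy stage follows that of MOSS \cite{AB}, with a recommendation rule from \cite{BMS}. Our changes of measure are in the style of \cite{MT,GMS}. Charging prediction errors to a bounded information potential is familiar from pinning arguments \cite{Mon,RT}. We use a potential other than Shannon's, adapted to the accuracy.

\medskip\noindent{\bf Notation:}
We write $[n]=\{1,\dots,n\}$, $v_+=\max\{v,0\}$ and $X_W=(X_i)_{i\in W}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

\section{The Model}\label{sec:model}

A \emph{causal network} is a directed acyclic graph on finite-valued variables $\mathbf V$ and a binary reward $Y$ without children. Each variable has a conditional distribution given its parents, called its mechanism. The mechanism of $Y$ is the \emph{reward function} $r=P(Y=1\mid\pa(Y))$, which may be any function with values in $[0,1]$.

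Some variables $X_1,\dots,X_N\in\mathbf V$ are \emph{arms}, each with at least two values. The action $a=(i,x)$ is the intervention $\DO(X_i=x)$. Let $\A^+$ be the set of these actions and $J=|\A^+|$, so that $J=2N$ for binary arms. The action set is $\A=\A^+\cup\{\varnothing\}$, where $\varnothing$ is pure observation. We write $E_a$ for expectation under action $a$, and $P,E$ for probability and expectation under $\varnothing$. Put $\mu_a=E_aY$ and $\mu^*=\max_a\mu_a$.

In each of $T$ rounds the agent chooses an action and then observes all variables. At the end it recommends an action $\hat A$. The minimax simple regret is
\[
R_T^*=\inf_{\text{algorithms}}\ \sup_r\ \EE[\mu^*-\mu_{\hat A}].
\]
All mechanisms other than $r$ are held fixed, as in the lower bounds of \cite{LLR,SRX}. A lower bound on $R_T^*$ therefore applies even to an agent that knows them.

The \emph{propensity} of $a=(i,x)$ is the random variable $p_a=P(X_i=x\mid\pa(X_i))$. It is allowed to vanish.

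\subsection{HCB with $K$ contexts}

In an HCB, $\mathbf V=(S,X_1,\dots,X_N)$. The context $S$ is the only parent of each arm, and the arms are the only parents of $Y$. The context takes $K$ values with probabilities $\alpha_s\ge\alpha_{\min}>0$, and $p_a=p_a(S)$. With the action set $\A$, this is the non-manipulable model of \cite{SRX}. We call the HCB \emph{separated} if
\begin{equation}\label{eq:sep}
\sum_{a\in\A^+}\Big(\sqrt{p_a(s)}-\sqrt{p_a(s')}\Big)^2\ge12\log\frac1{\alpha_{\min}}\qquad\text{for all }s\ne s'.
\end{equation}
For equally likely contexts, it suffices that any two of them differ by a constant on order $\log K$ of the arms.

Adding the edge $S\to Y$ gives the \emph{confounded} HCB. Each context then has its own reward function, so there is nothing to share across contexts.

\section{Main Results}\label{sec:main}

We first define the measure of difficulty. For $z>0$ and $\eps\in(0,1)$, let
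\begin{equation}\label{eq:omega}
\Psi_a(z)=E\Big[\frac z{z+p_a}\Big],\qquad
\omega_a(T,\eps)=\max_{z:\,\Psi_a(z)\ge\eps}\ z\exp\Big(-\frac{T\eps^2z}{\Psi_a(z)}\Big),
\end{equation}
and set
\begin{equation}\label{eq:rho}
\rho_T=\sup\Big\{\eps\in(0,1):\ \sum_{a\in\A^+}\omega_a(T,\eps)\ge1\Big\}.
\end{equation}
To interpret this, suppose that the agent observes for $T$ rounds and plays $a$ for $zT$ rounds. It can then estimate $\mu_a$ with variance about $\Psi_a(z)/(Tz)$. The exponential in \eqref{eq:omega} is roughly the chance that an error of size $\eps$ remains. Thus $\omega_a$ is the share of the budget that one expects to spend on dismissing $a$, and $\rho_T$ is the accuracy at which these shares add up to one. The constraint $\Psi_a(z)\ge\eps$ disregards contexts that are too rare to move $\mu_a$ by $\eps$.

For comparison, let $m=\min\{u>0:|\{a\in\A^+:p_a<1/u\}|\le u\}$ be the measure of \cite{LLR}, computed from the realized propensities. In an HCB, its value in context $s$ is the hardness $m_s$ used in \cite{SRX}.

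\begin{theorem}[Upper bound]\label{thm:upper}
(a) In every causal network, $R_T^*\le C\rho_T$ for all $T\ge1$.

(b) There is an algorithm that knows only $T$ and $\A$, and has regret at most $C\rho_T$ in every HCB, confounded or not, for which $T\ge C\log(JT)\sum_sm_s/\alpha_s$.
\end{theorem}

Up to the constant, the condition in (b) is implied by the one in Theorem~3 of \cite{SRX}. For the lower bound, define
\[
L(K,\rho)=\frac{\log(1+K\rho)}\rho,\qquad\Gamma(K,\rho)=\frac{L(K,\rho)}{\log(1+L(K,\rho))}.
\]
Both functions increase with $K$ and decrease with $\rho$, and $\log2\le L\le K$ for $\rho\in(0,1]$.

\begin{theorem}[HCB lower bound]\label{thm:lower}
Let $K\ge1$ and $T\ge1$.

(a) In every separated HCB and every confounded HCB, $R_T^*\ge c\rho_T$. Hence $R_T^*\asymp\rho_T$.

(b) In every HCB with $K$ contexts,
\[
R_T^*\ge\frac{c\,\rho_T}{\sqrt{\Gamma(K,\rho_T)}}.
\]
\end{theorem}

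\begin{theorem}[The factor $\Gamma$ is attained]\label{thm:sharp}
For every $K\ge2$ and $\eps\in(0,1/2]$, there are a horizon $T$ and an HCB with binary arms and at most $K$ equally likely contexts such that
\[
\rho_T\asymp\eps\qquad\text{and}\qquad R_T^*\le\frac{C\eps}{\sqrt{\Gamma(K,\eps)}}.
\]
\end{theorem}

We make two observations. First, by Thm.~\ref{thm:lower}(a), $\rho_T$ is the regret when nothing can be shared across contexts. The ratio $(\rho_T/R_T^*)^2$ therefore measures the value of sharing. Thms.~\ref{thm:lower}(b) and \ref{thm:sharp} show that its largest value has order exactly $\Gamma(K,\rho_T)$. For bounded $K$ this is a constant, in agreement with \cite{SRX}. For large $K$ it has order $\log K/\log\log K$ at constant accuracy, and order $K/\log K$ once $\rho_T\le1/K$.

Second, Lem.~\ref{lem:rho} below gives $\rho_T\le2\sqrt{\bar m\log(eJ/\bar m)/T}$ with $\bar m=\sum_s\alpha_sm_s$. This removes both $K$ and $\log T$ from the upper bound of \cite{SRX}. However, no function of $(\alpha_s,m_s)_s$ gives the true rate. Take $K\ge2$ equally likely contexts, each with its own block of $n$ binary arms. In context $s$, let the arms of block $s$ have mean $q$ and all other arms be fair coins. For large $n$, both $q=0$ and $q=1/n$ give separated HCBs with $m_s=n$. Yet for large $T$, the computations of Sec.~\ref{sec:sharp} give $T\rho_T^2\ge cn$ in the first case and $T\rho_T^2\le C(n/K)\log K$ in the second.

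Our last theorem concerns general networks.

\begin{theorem}[General causal networks]\label{thm:general}
Consider a causal network in which every arm is a parent of $Y$. Let $K\ge1$ be the number of joint values of the variables in $\mathbf V$ that are not parents of $Y$. Then for all $T\ge1$,
\[
R_T^*\ge\frac{c\,\rho_T^{3/2}}{\sqrt{\log(J)\log(eK)\log(e/\rho_T)}}.
\]
This remains true, with the same $J$ and $\rho_T$, if arbitrary interventions on $\mathbf V$ are added to the action set. If all of $\mathbf V$ are parents of $Y$ and the action set is $\A$, then $R_T^*\ge c\rho_T^{3/2}$.
\end{theorem}

Thm.~\ref{thm:sharp} with $K=\lceil1/\eps\rceil$ gives $R_T^*\le C\rho_T^{3/2}\sqrt{\log(e/\rho_T)}$. So the exponent $3/2$ cannot be improved, and one-layer hierarchies already reach both ends of the range.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Properties of the rate}

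The function $\Psi_a$ is continuous and nondecreasing, and tends to $1$ as $z\to\infty$. The expression maximized in \eqref{eq:omega} tends to $0$ as $z\to0$ and as $z\to\infty$, so the maximum exists and is positive. Also, $\omega_a$ is nonincreasing in $\eps$. Hence the sum in \eqref{eq:rho} is at least $1$ for $\eps<\rho_T$, and less than $1$ for $\eps>\rho_T$. The next lemma is proved in App.~\ref{app:rho}.

\begin{lemma}\label{lem:rho}
The product $\sqrt T\rho_T$ is nondecreasing in $T$. With $\bar m=E[m]$,
\[
\min\Big\{\frac12,\sqrt{\frac{\log J}{2T}}\Big\}\le\rho_T\le2\sqrt{\frac{\bar m\log(eJ/\bar m)}T}.
\]
\end{lemma}

\subsection{Properties of KL divergence}

Fix an algorithm, which may stop early, and let $T_b$ be the number of times it plays $b$. For a function $g$ of $\pa(Y)$ with $|g|\le1/4$, let $\PP^g$ be the law of the history and the recommendation when $r=\frac12+g$. For $|v|\le1/4$, the divergence between Bernoulli laws with means $\frac12$ and $\frac12+v$ is at most $4v^2$ in either direction. The chain rule therefore gives
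\begin{equation}\label{eq:chain}
\KL(\PP^g,\PP^0)\le4\sum_b\EE^g[T_b]\,E_bg^2,\qquad
\KL(\PP^0,\PP^g)\le4\sum_b\EE^0[T_b]\,E_bg^2.
\end{equation}
We also use three standard inequalities \cite{Tsy,GMS}. For laws $Q,Q'$ and an event $F$,
\begin{equation}\label{eq:fano}
Q(F)\log\frac1{Q'(F)}\le\KL(Q,Q')+\log2.
\end{equation}
The total variation distance is at most $\sqrt{\KL(Q,Q')/2}$ (Pinsker's inequality). Finally, $\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2\le\KL(Q,Q')$.

These facts give a baseline bound, proved in App.~\ref{app:base}.

\begin{lemma}\label{lem:base}
If $X_1$ is a parent of $Y$, then $R_T^*\ge c/\sqrt T$, also for enlarged action sets. In an HCB, and in a network where all of $\mathbf V$ are parents of $Y$, we have $R_T^*\ge c\min\{1,\sqrt{\log(J)/T}\}$.
\end{lemma}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We prove (a) here, and (b) in App.~\ref{app:free}. For use in Sec.~\ref{sec:sharp}, we work slightly more generally. Call an observed variable $U_a$ an \emph{adjustment} for $a=(i,x)$ if it has the same law under $a$ and $\varnothing$, and if for every reward function
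\[
E[Y\mid U_a,X_i=x]=E_a[Y\mid U_a]=:\nu_a(U_a)
\]
wherever the left side is defined. The parents of $X_i$ are an adjustment \cite{Pearl}. We prove (a) with $p_a=P(X_i=x\mid U_a)$, for any choice of adjustments.

For the action $\varnothing$, take $U_\varnothing$ constant and $p_\varnothing=1$, and read $\{X_i=x\}$ as the sure event. Then $\Psi_\varnothing\le\Psi_a$, and so $\omega_\varnothing\le\omega_a$, for every $a$.

By Lem.~\ref{lem:rho}, it suffices to achieve regret $C\rho_T$ in at most $9T$ rounds. Put $\eps=2\rho_T$. We may assume $\eps<1$. Write $\omega_a=\omega_a(T,\eps)$, so that $\sum_{a\in\A}\omega_a\le2$, and define
\[
n_{a,k}=\lfloor T\omega_ae^k\rfloor,\qquad k=1,2,\dots
\]
The algorithm has three stages.
\begin{enumerate}
\item Observe for $T$ rounds.
\item Play each action $a\in\A$ exactly $n_{a,1}$ times. This takes at most $2eT$ rounds.
\item For $T$ rounds, play an action with the largest current estimate. Recommend the action of a uniformly random round of this stage.
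\end{enumerate}
We regard the outcomes of $a$ in Stages 2 and 3 as an i.i.d.\ sequence drawn in advance. The estimate $\hat\mu_{a,n}$ of $\mu_a$ after $n$ such plays will depend only on Stage 1 and the first $n$ terms of this sequence.

\begin{lemma}\label{lem:greedy}
Let $a^*$ be an optimal action, and let $n_a$ be the number of plays of $a$ in Stage 2. For every run and every $\tau\ge0$, the average of $\mu^*-\mu_a$ over the plays of Stage 3 is at most
\[
\tau+\sup_{n\ge n_{a^*}}(\mu^*-\hat\mu_{a^*,n})+\frac1T\sum_{a\in\A}\ \sum_{n=n_a}^{n_a+T-1}(\hat\mu_{a,n}-\mu_a-\tau)_+.
\]
\end{lemma}

\begin{proof}
Suppose $a$ is chosen after $n$ plays of $a$ and $n'$ plays of $a^*$. Then $\hat\mu_{a,n}\ge\hat\mu_{a^*,n'}$, so $\mu^*-\mu_a\le(\mu^*-\hat\mu_{a^*,n'})+(\hat\mu_{a,n}-\mu_a)$. Each pair $(a,n)$ occurs at most once.
\end{proof}

The cost $n_{a,k}$ grows like $e^k$. The next lemma shows that the error decays faster.

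\begin{lemma}\label{lem:est}
Let $w=1/(n_{a,k}+k/\eps+Tp_a)$, a function of $U_a$. Then
\begin{equation}\label{eq:w}
E[w]\le\eps^2/k.
\end{equation}
Let $\hat\mu_a^{(k)}$ be the sum of $w\one\{X_i=x\}Y$ over Stage 1 and the first $n_{a,k}$ plays of $a$. Then
\[
\EE\big(|\hat\mu_a^{(k)}-\mu_a|-4\eps\big)_+\le2\eps e^{-2k}.
\]
\end{lemma}

\begin{proof}
Write $n=n_{a,k}$ and $z=(n+k/\eps)/T$. Then $z\ge\omega_ae^k$ and $E[w]=\Psi_a(z)/(Tz)$. If $\Psi_a(z)\ge\eps$, the definition of $\omega_a$ gives $T\eps^2z/\Psi_a(z)\ge\log(z/\omega_a)\ge k$. Otherwise $T\eps^2z/\Psi_a(z)\ge T\eps z\ge k$. This proves \eqref{eq:w}.

The mean of the estimator is $E[(n+Tp_a)w\nu_a]=\mu_a-(k/\eps)E[w\nu_a]$, which is within $\eps$ of $\mu_a$. Its summands are independent and lie in $[0,\eps/k]$. Their second moments add up to at most $E[(n+Tp_a)w^2]\le\eps^2/k$. Since $e^v\le1+v+v^2$ for $v\le1$, the centered estimator has moment generating function at most $e^k$ at $\pm k/\eps$. Hence $|\hat\mu_a^{(k)}-\mu_a|$ exceeds $(2+v)\eps$ with probability at most $2e^{-kv}$. Integrate over $v\ge2$.
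\end{proof}

Let $\hat\mu_{a,n}=\hat\mu_a^{(k)}$ for the largest $k$ with $n_{a,k}\le n$. Each $k$ is used for at most $T\omega_ae^{k+1}$ values of $n$. By Lems.~\ref{lem:greedy} and \ref{lem:est} with $\tau=4\eps$, the regret is at most
\[
4\eps+\Big(4\eps+\sum_{k\ge1}2\eps e^{-2k}\Big)+\sum_{a\in\A}\omega_a\sum_{k\ge1}2\eps e^{1-k}\le15\eps.
\]
This proves (a). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We need two lemmas. The first, proved in App.~\ref{app:plant}, reduces the task to constructing one perturbation of the reward for each action.

\begin{lemma}\label{lem:plant}
Consider an HCB, or a network where all of $\mathbf V$ are parents of $Y$. Let $\delta>0$ and $\mathcal B\subseteq\A^+$. Suppose that for each $a\in\mathcal B$ there are numbers $y_a,k_a>0$ and a function $h_a$ of $\pa(Y)$, with values in $[0,1]$, such that
\[
E_ah_a\ge\delta,\qquad Ty_aE_ah_a^2\le k_a,\qquad TE_bh_a^2\le k_a\ \text{ for all }b\in\A\setminus\{a\}.
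\]
If $\sum_{a\in\mathcal B}y_ae^{-k_a}\ge1/2$, then $R_T^*\ge c\delta$.
\end{lemma}

A good perturbation for $a=(i,x)$ rewards the event $X_i=x$ in the contexts where that event is rare. In an HCB the reward cannot see the context, and must infer it from other arms. The second lemma limits how often this fails.

Fix $\eps\in(0,1)$ and numbers $y_a>0$ with $\beta_a:=\Psi_a(y_a)\ge\eps$. For $a=(i,x)$ and $W\subseteq[N]\setminus\{i\}$, define
\[
f_a=\frac{y_a}{y_a+p_a},\qquad p_a^W=E[p_a\mid X_W]=P(X_i=x\mid X_W),\qquad f_a^W=\frac{y_a}{y_a+p_a^W}.
\]
Set $f_a^W=0$ on values of $X_W$ that have probability zero. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
E f_a^W\le Ef_a=\beta_a.
\end{equation}
Let $M_a^W$ be the event $\{p_a^W>2(y_a+p_a)\}$, on which the arms in $W$ overestimate the propensity. We say that $W$ \emph{masks} $a$ if $E[f_a\one_{M_a^W}]>\beta_a/4$. Finally, put
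\[
\eta(W)=\sum_{s\ne s'}\sqrt{\frac{\alpha_{s'}}{\alpha_s}}\ \prod_{i\in W}\sum_x\sqrt{p_{(i,x)}(s)\,p_{(i,x)}(s')}.
\]

\begin{lemma}\label{lem:mask}
Let $i_1,\dots,i_n$ be distinct arms outside a set $W_0\subseteq[N]$, and let $W_j=W_0\cup\{i_1,\dots,i_j\}$. Let $\mathcal M$ be the set of actions $(i_j,x)$ that are masked by $W_{j-1}$. Then
\[
\sum_{a\in\mathcal M}y_a\le864\min\{L(K,\eps),\ \eta(W_0)\}.
\]
\end{lemma}

\begin{proof}
Let $\psi(u)=(1+u)\log(1+u)-u$ for $u\ge0$, so that $\psi\ge0$ and $\psi''(u)=1/(1+u)$. Define
\[
\ell_s^W=\frac{P(S=s\mid X_W)}{\alpha_s},\qquad\Phi(W)=\frac1{\eps^2}\sum_s\alpha_sE\,\psi(\eps\ell_s^W).
\]
Let $\Phi^*$ be the same expression with $\ell_s^*=\one\{S=s\}/\alpha_s$ in place of $\ell_s^W$. Since $\ell_s^W=E[\ell_s^*\mid X_W]$, convexity gives $0\le\Phi(W)\le\Phi^*$.

\emph{Step 1: the total increase of $\Phi$.} From $\psi(u)\le u\log(1+u)$ and Jensen's inequality,
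\[
\Phi^*=\frac1{\eps^2}\sum_s\alpha_s^2\psi(\eps/\alpha_s)\le\frac1\eps\sum_s\alpha_s\log(1+\eps/\alpha_s)\le L(K,\eps).
\]
Next, $u^2/2-\psi(u)$ is convex, so
\[
\Phi^*-\Phi(W)\le\frac12\sum_s\alpha_sE\big[(\ell_s^*)^2-(\ell_s^W)^2\big]
=\frac12\sum_{s\ne s'}E\big[P(S=s'\mid X_W)\,\big|\,S=s\big].
\]
Let $P_s$ be the law of $X_W$ in context $s$. The posterior probability of $s'$ is at most
\[
\min\Big\{1,\frac{\alpha_{s'}P_{s'}(X_W)}{\alpha_sP_s(X_W)}\Big\}\le\sqrt{\frac{\alpha_{s'}P_{s'}(X_W)}{\alpha_sP_s(X_W)}}.
\]
As $P_s$ and $P_{s'}$ are product measures, this gives $\Phi^*-\Phi(W)\le\eta(W)$. Therefore
\begin{equation}\label{eq:budget}
\Phi(W_n)-\Phi(W_0)\le\min\{L(K,\eps),\eta(W_0)\}.
\end{equation}

\emph{Step 2: the increase from one arm.} Let $W=W_{j-1}$, $i=i_j$ and $\ell_s=\ell_s^W$. Given $X_W$, the arm $X_i$ equals $x$ with probability $p_a^W$, where $a=(i,x)$. By Bayes' rule, $\ell_s$ is then multiplied by $p_a(s)/p_a^W$. This update preserves the conditional mean of $\ell_s$, so the linear term in the expansion of $\psi$ has mean zero. The remainder $\psi(v)-\psi(u)-\psi'(u)(v-u)$ is always nonnegative, and is at least $u^2/(8(1+u))$ when $v\le u/2$. On $M_a^W$ we have $p_a(S)/p_a^W\le1/2$. Since $\alpha_s\ell_s$ is the posterior probability of $s$, we obtain
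\begin{equation}\label{eq:incr}
\Phi(W_j)-\Phi(W_{j-1})\ge\sum_{a=(i,x)}\frac18E\Big[p_a^W\frac{\ell_S}{1+\eps\ell_S}\one_{M_a^W}\Big],
\end{equation}
where the sum runs over the values $x$ of $X_i$.

\emph{Step 3: the contribution of a masked action.} Let $F=\{\ell_S\le f_a^W/(8\beta_a)\}$. By \eqref{eq:jensen},
\[
E[f_a\one_F]=E\sum_s\alpha_s\ell_sf_a(s)\one\Big\{\ell_s\le\frac{f_a^W}{8\beta_a}\Big\}
\le\frac{Ef_a^W}{8\beta_a}\sum_s\alpha_sf_a(s)\le\frac{\beta_a}8.
\]
If $W$ masks $a$, then $f_a\le1$ gives $P(M_a^W\setminus F)\ge\beta_a/4-\beta_a/8=\beta_a/8$. On this event,
\[
\frac{\ell_S}{1+\eps\ell_S}\ge\frac{f_a^W}{8\beta_a+\eps f_a^W}\ge\frac{f_a^W}{9\beta_a},
\qquad p_a^Wf_a^W\ge\frac{2y_a}3,
\]
where the last inequality uses $p_a^W>2y_a$. So the term of $a$ in \eqref{eq:incr} is at least $\frac18\cdot\frac{\beta_a}8\cdot\frac{2y_a}{27\beta_a}=y_a/864$. Sum over $j$ and apply \eqref{eq:budget}.
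\end{proof}

We now prove the theorem. Put $\eps=\rho_T/2$, and let $z_a$ attain the maximum in \eqref{eq:omega}. Then
\begin{equation}\label{eq:start}
\Psi_a(z_a)\ge\eps,\qquad k_a:=\frac{T\eps^2z_a}{\Psi_a(z_a)},\qquad\sum_{a\in\A^+}z_ae^{-k_a}\ge1.
\end{equation}

\emph{Confounded HCB.} Take $y_a=z_a$ and $h_a=(\eps/\beta_a)\one\{X_i=x\}f_a$. Then $E_ah_a=\eps$ and $E_ah_a^2\le\eps^2/\beta_a$. Since $p_af_a\le y_a$, we also have $E_bh_a^2\le\eps^2y_a/\beta_a$ for $b\ne a$. Lem.~\ref{lem:plant} gives $R_T^*\ge c\eps$.

\emph{Two witnesses for each arm.} In the remaining cases, we give each arm $i$ two disjoint sets $W_i',W_i''\subseteq[N]\setminus\{i\}$. Call $a=(i,x)$ \emph{good} if neither set masks it. We choose the sets so that, for every choice of the $y_a$ with $\Psi_a(y_a)\ge\eps$,
\begin{equation}\label{eq:B}
\sum_{a\text{ not good}}y_a\le B.
\end{equation}

For (b), let $W_i'=\{j:j<i\}$ and $W_i''=\{j:j>i\}$. Apply Lem.~\ref{lem:mask} with $W_0=\emptyset$, once in increasing and once in decreasing order. Since $L(K,\eps)\le2L(K,\rho_T)$, this gives \eqref{eq:B} with $B=4\cdot864\,L(K,\rho_T)$.

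For a separated HCB, assign the arms independently and uniformly to three groups $I_0,I_1,I_2$, indexed modulo $3$. Write $H_i(s,s')=\sum_x(\sqrt{p_{(i,x)}(s)}-\sqrt{p_{(i,x)}(s')})^2$. The product in the definition of $\eta(I_g)$ has mean $\prod_{i\in[N]}(1-H_i(s,s')/6)$, which is at most $\alpha_{\min}^2$ by \eqref{eq:sep}. Also $\sum_{s\ne s'}\sqrt{\alpha_{s'}/\alpha_s}\le K^{3/2}\alpha_{\min}^{-1/2}\le\alpha_{\min}^{-2}$. So some partition satisfies $\sum_g\eta(I_g)\le3$. Fix it, and for $i\in I_g$ let
\[
W_i'=I_{g+1}\cup\{j\in I_g:j<i\},\qquad W_i''=I_{g+2}\cup\{j\in I_g:j>i\}.
\]
Six applications of Lem.~\ref{lem:mask} give \eqref{eq:B} with $B=6\cdot864$.

\emph{Choice of thresholds.} In both cases let $\Lambda=2B$, which exceeds $e$, and put
\[
y_a=z_a\max\{1,\Lambda e^{-k_a}\},\qquad\delta=\eps\sqrt{\frac{\log\Lambda}\Lambda},\qquad k_a'=\frac{T\delta^2y_a}{\beta_a}.
\]
Since $y_a\ge z_a$, we have $\beta_a\ge\Psi_a(z_a)\ge\eps$ and $k_a'\le\frac{\log\Lambda}\Lambda\cdot\frac{y_a}{z_a}k_a$. If $y_a=z_a$, then $k_a'\le k_a$. Otherwise $k_a'\le k_ae^{-k_a}\log\Lambda\le\log\Lambda$. In either case $y_ae^{-k_a'}\ge z_ae^{-k_a}$. Moreover $z_ae^{-k_a}\le y_a/\Lambda$, so \eqref{eq:start} and \eqref{eq:B} give
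\begin{equation}\label{eq:good}
\sum_{a\text{ good}}y_ae^{-k_a'}\ge1-\frac B\Lambda=\frac12.
\end{equation}

\emph{The reward functions.} For a good action $a=(i,x)$, define
\[
h_a=\frac\delta{\beta_a}\,\one\{X_i=x\}\,\min\big\{f_a^{W_i'},f_a^{W_i''}\big\}.
\]
This is a function of the arms alone, with values in $[0,1]$. Outside $M_a^W$ we have $f_a^W\ge f_a/3$. Action $a$ does not change the law of the other arms, so
\[
E_ah_a\ge\frac\delta{3\beta_a}\Big(\beta_a-2\cdot\frac{\beta_a}4\Big)=\frac\delta6,\qquad E_ah_a^2\le\frac{\delta^2}{\beta_a},
\]
the second bound by \eqref{eq:jensen}.

Now let $b\ne a$. If $b$ acts on $X_i$, then $h_a=0$ under $b$. Otherwise $b$ leaves $X_i$ untouched, together with at least one set $W\in\{W_i',W_i''\}$. Then $(X_i,X_W)$ has its natural law, and
\[
E_bh_a^2\le\frac{\delta^2}{\beta_a^2}E\big[p_a^W(f_a^W)^2\big]\le\frac{\delta^2y_a}{\beta_a^2}Ef_a^W\le\frac{\delta^2y_a}{\beta_a}=\frac{k_a'}T.
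\]
By \eqref{eq:good}, Lem.~\ref{lem:plant} applies with the numbers $\delta/6$, $y_a$ and $k_a'$. It gives $R_T^*\ge c\rho_T\sqrt{\log(\Lambda)/\Lambda}$. In the separated case $\Lambda$ is a constant, and in case (b) we have $\Lambda/\log\Lambda\le C\,\Gamma(K,\rho_T)$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

The idea is to give each context in which an arm is frozen a look-alike context in which that arm occasionally moves. Observation then covers many groups of arms at once, whereas interventions must visit the groups one at a time.

Let $G=\min\{\lfloor K/2\rfloor,\lfloor1/(2\eps)\rfloor\}$ and $d=\lfloor\log_2(K/G)\rfloor\ge1$. If $K\eps\le1$, then $G\asymp K$ and $d=1$. Otherwise $G\asymp1/\eps$ and $d\asymp\log(1+K\eps)$. In both cases $Gd\asymp L(K,\eps)$.

Take $G$ groups of binary arms, each made of $d$ blocks of $n=2G^2d$ arms. The context $S=(g,\sigma)$ is uniform on $[G]\times\{0,1\}^d$, which has at most $K$ elements. Arms outside group $g$ are fair coins. An arm in block $j$ of group $g$ has mean $\sigma_j/n$. Let $T=\lfloor dn/(6\eps^2)\rfloor$, so that $T\ge dn/(12\eps^2)$.

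\emph{The rate without sharing.} Each action $a=(i,1)$ has $p_a=0$ with probability $1/(2G)$. So $\Psi_a\ge1/(2G)\ge\eps$ everywhere, and $\omega_a(T,\eps)\ge\max_zze^{-2GT\eps^2z}=1/(2eGT\eps^2)$. There are $Gdn$ such actions, so these terms add up to at least $6/(2e)>1$. Hence $\rho_T\ge\eps$.

\emph{The rate with sharing.} The reward depends on the arms alone, so $U_a=(g,X_{[N]\setminus\{i\}})$ is an adjustment for $a=(i,x)$. Use primes for the quantities computed from these adjustments. If $i$ lies in block $j$ of group $g$, then $(1-1/n)^{n-1}\ge1/e$ gives $P(\sigma_j=1\mid U_a)\ge1/(e+1)>1/4$. Thus $p_a'\ge1/(4n)$ when $i$ is in group $g$, and $p_a'=1/2$ otherwise. Consequently
\[
\frac z{\Psi_a'(z)}\ge\frac12\min\Big\{z+\frac12,\ G\Big(z+\frac1{4n}\Big)\Big\}.
\]
Let $t=(8n/G)\log(eGd)$. If $t<T$, maximizing over $z$ and summing over the $2Gdn$ actions gives
\[
\sum_a\omega_a'\big(T,\sqrt{t/T}\big)\le\frac{2Gdn}te^{-t/4}+\frac{2dn}te^{-Gt/(8n)}\le\frac{G^2d}4e^{-4Gd}+\frac1{4e}<1.
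\]
So $\rho_T'\le\sqrt{t/T}$, which also holds trivially if $t\ge T$. By Sec.~\ref{sec:upper},
\[
R_T^*\le C\rho_T'\le C\eps\sqrt{\frac{\log(eGd)}{Gd}}\le\frac{C\eps}{\sqrt{\Gamma(K,\eps)}}.
\]
Finally, Thm.~\ref{thm:lower}(b) and $\rho_T\ge\eps$ give $R_T^*\ge c\rho_T/\sqrt{\Gamma(K,\eps)}$. Comparing the two bounds yields $\rho_T\le C\eps$. \qed

\section{Conclusion}\label{sec:conclusion}

With many contexts, the difficulty of a hierarchical causal bandit is governed by how the propensity of each action varies across contexts. The resulting rate $\rho_T$ is exact up to constants when the contexts are separated. When they are not, sharing data can improve on it by the factor $\sqrt{\Gamma(K,\rho_T)}$ and no more. In general networks whose arms are parents of the reward, no strategy does much better than $\rho_T^{3/2}$.

Some questions remain. For HCBs that are not separated we have determined the range of $R_T^*$, but not its value in each instance. The agent of Thm.~\ref{thm:sharp} knows the distribution of the arms, and we do not know how long a horizon is needed to realize the gain without that knowledge. For a manipulable context, our only lower bound is Thm.~\ref{thm:general}, and the rate up to constants is open.

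\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:upper}(b)}\label{app:free}

We keep the notation $\eps=2\rho_T<1$, $\omega_a$ and $n_{a,k}$ of Sec.~\ref{sec:upper}, now for the analysis only. We take $U_a=S$ for all $a\in\A$. As before, it suffices to achieve regret $C\eps$ in $9T$ rounds. Put $\lambda=\log(2JT)$. We may assume $T\ge96\lambda\sum_sm_s/\alpha_s$. Since $m_s\ge1$, this implies $K\le T$.

\paragraph{The algorithm.} Stage 1 again observes for $T$ rounds. Let $\hat\alpha_s$ be the frequency of context $s$ in that stage. For $a=(i,x)$, consider Stage 1 together with the first $n$ plays of $a$. Let $N_{a,s}(n)$ be the number of these rounds with $S=s$ and $X_i=x$, and let $\bar Y_{a,s}(n)$ be their mean reward. Define
\[
\hat\mu_{a,n}=\sum_{s:\hat\alpha_s>0}\hat\alpha_s\bar Y_{a,s}(n),\qquad\sigma_{a,n}^2=\sum_{s:\hat\alpha_s>0}\frac{\hat\alpha_s^2}{N_{a,s}(n)},
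\]
where an empty mean is $0$ and $1/0=\infty$. Stage 2 lasts $7T$ rounds and always plays an action with the largest current $\sigma_{a,n}$. Stage 3 is unchanged.

\paragraph{The counts.} Let $b_s=48\lambda/\alpha_s$. Let $n_a^0$ be the largest $\lceil b_s\rceil$ over the contexts with $Tp_a(s)<b_s$, or $0$ if there is none. Since $b_s/T\le1/m_s$, each context meets this condition for at most $m_s$ actions. Thus $\sum_an_a^0\le2\sum_sm_sb_s\le T$.

For $n\ge n_a^0$, the mean of $N_{a,s}(n)$ is $\alpha_sd_s\ge48\lambda$, where $d_s=n+Tp_a(s)$. By Chernoff bounds and a union bound, there is an event $\mathcal E$ of probability at least $1-1/T$ on which
\[
\hat\alpha_s\le2\alpha_s\quad\text{and}\quad N_{a,s}(n)\ge\alpha_sd_s/2\qquad\text{for all }a,\ s\text{ and }n_a^0\le n\le8T.
\]

Let $k\le\lambda$ be a positive integer, and let $\max\{n_a^0,n_{a,k}\}\le n\le8T$. By \eqref{eq:w}, $\sum_s\alpha_s/(d_s+k/\eps)\le\eps^2/k$. If $d_s<k/\eps$ for some $s$, this forces $\alpha_s<2\eps$. Then $\alpha_sd_s<2k\le2\lambda$, a contradiction. So $d_s\ge k/\eps$ for all $s$, and on $\mathcal E$,
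\begin{equation}\label{eq:sigma}
\sigma_{a,n}^2\le8\sum_s\frac{\alpha_s}{d_s}\le\frac{16\eps^2}k.
\end{equation}
The numbers $\bar n_a=\max\{n_a^0,n_{a,1}\}$ add up to less than $7T$. So Stage 2 at some point plays an action $a$ that has already been played $\bar n_a$ times. Since $\sigma_{a,n}$ is nonincreasing in $n$, on $\mathcal E$ every action has $\sigma_{a,n}\le4\eps$ from then on.

\paragraph{The errors.} Write $\hat\mu_{a,n}-\mu_a=D_a+Z_{a,n}$, where
\[
D_a=\sum_s(\hat\alpha_s-\alpha_s)\nu_a(s),\qquad Z_{a,n}=\sum_s\hat\alpha_s\big(\bar Y_{a,s}(n)-\nu_a(s)\big).
\]
Hoeffding's lemma and Lem.~\ref{lem:rho} give $\EE\max_a|D_a|\le\sqrt{\log(4J)/(2T)}\le C\eps$.

Fix $a=(i,x)$, and condition on the values of $(S,X_i)$ in Stage 1 and in the whole outcome sequence of $a$. This fixes all $\sigma_{a,n}$. The rewards that enter the means $\bar Y_{a,s}$ are then independent Bernoulli variables with means $\nu_a(s)$. From the first $n$ with $\sigma_{a,n}<\infty$ onward, $Z_{a,n}$ is a fixed linear combination of independent centered running means. It is therefore a reverse martingale, with variance at most $\sigma_{a,n}^2/4$ and upper tail at most $e^{-2v^2/\sigma_{a,n}^2}$ at $v>0$. Doob's $L^2$ inequality and integration of this tail give
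\begin{equation}\label{eq:Z}
\EE\sup_n|Z_{a,n}|\one\{\sigma_{a,n}\le4\eps\}\le4\eps,\qquad
\EE\Big[(Z_{a,n}-4\eps)_+\one\Big\{\sigma_{a,n}^2\le\frac{16\eps^2}k\Big\}\Big]\le\eps e^{-2k}.
\end{equation}

On $\mathcal E$, apply Lem.~\ref{lem:greedy} with $\tau=4\eps+\max_a|D_a|$. Its first two terms contribute at most $C\eps$ in expectation. For the last term, split the pairs $(a,n)$ with $n<8T$ into three classes, and use \eqref{eq:sigma} and \eqref{eq:Z}.
\begin{itemize}
\item There are at most $7T$ pairs with $n<\bar n_a$. Such a pair enters the sum only if $\sigma_{a,n}\le4\eps$, so it contributes at most $\eps$.
\item Among the other pairs, for each $a$ and each $k<\lfloor\lambda\rfloor$, at most $T\omega_ae^{k+1}$ have $n_{a,k}\le n<n_{a,k+1}$. Each contributes at most $\eps e^{-2k}$.
\item At most $16JT$ pairs remain, and each contributes at most $\eps e^{-2\lfloor\lambda\rfloor}$.
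\end{itemize}
The total is at most $CT\eps$. The complement of $\mathcal E$ adds at most $1/T\le C\eps$ to the regret. \qed

\section{Proof of Theorem \ref{thm:general}}

Let $\eps=\rho_T/2$ and $t=T\eps^2$, and take $z_a,k_a$ as in \eqref{eq:start}. In this section $f_a=z_a/(z_a+p_a)$ and $\beta_a=Ef_a\ge\eps$.

\subsection{All variables are parents of the reward}

Let $\delta=\eps^{3/2}$ and $h_a=(\delta/\beta_a)\one\{X_i=x\}f_a$. Action $a$ does not change the law of $\pa(X_i)$, so $E_ah_a=\delta$ and $Tz_aE_ah_a^2\le k_a$. An action $b\ne a$ either forces $h_a=0$ or leaves the mechanism of $X_i$ intact. Since $p_af_a^2\le z_a$ pointwise, $TE_bh_a^2\le T\delta^2z_a/\beta_a^2\le k_a$. Lem.~\ref{lem:plant} gives $R_T^*\ge c\delta$.

\subsection{The general case}

Define
\[
\lambda=2\log(2J),\quad\kappa=2+2\log K,\quad\Lambda=(2\kappa+1)\lceil\log_2(2/\eps)\rceil,\quad Q=2\lambda(\Lambda+1).
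\]
It suffices to show $R_T^*\ge c\eps^{3/2}/\sqrt Q$. If $t\le16Q$, this follows from Lem.~\ref{lem:base}. Assume $t>16Q$.

Since $z_a\le k_a/t\le k_a$, an action with $k_a>\lambda$ has $z_ae^{-k_a}\le e^{-k_a/2}\le1/(2J)$. The other actions thus satisfy $\sum z_a\ge1/2$, and each of them has
\begin{equation}\label{eq:zsmall}
z_a\le\lambda\beta_a/t\le1/2.
\end{equation}
Choose a set $\mathcal B$ of these actions with $\sum_{a\in\mathcal B}z_a\in[1/2,1]$.

\paragraph{Perturbations with little overlap.} Fix a topological order, and number the arms in that order. Let $S$ be the tuple of variables in $\mathbf V$ that are not parents of $Y$. Let $\mathcal G_i$ be generated by the parents of $Y$ that precede $X_i$, and $\mathcal G_{N+1}$ by all parents of $Y$. For $a=(i,x)$ put $\bar p_a=E[p_a\mid\mathcal G_i]$ and $\phi_a=E[f_a\mid\mathcal G_i]$, with $\phi_a=0$ on configurations of probability zero. Let
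\[
\xi_i=\sum_{x:\,(i,x)\in\mathcal B}\one\{X_i=x\}\,\phi_{(i,x)}.
\]
This variable lies in $[0,1]$ and is $\mathcal G_{i+1}$-measurable. We have $\bar p_a\le2p_a+2(\sqrt{p_a}-\sqrt{\bar p_a})^2$ and $p_af_a\le z_a$. With sums over the actions of $\mathcal B$ on arm $i$, this gives
\[
E[\xi_i\mid\mathcal G_i]=\sum_aE[\bar p_af_a\mid\mathcal G_i]\le2\sum_az_a+2E\big[\KL(p_{(i,\cdot)},\bar p_{(i,\cdot)})\mid\mathcal G_i\big].
\]
The last expectation is the mutual information between $X_i$ and the part of $S$ that precedes it, under the conditional law given $\mathcal G_i$. It is therefore at most the expected drop in the posterior entropy of $S$ from $\mathcal G_i$ to $\mathcal G_{i+1}$. These drops telescope, and the entropy never exceeds $\log K$. Hence $E[\sum_{j\ge i}\xi_j\mid\mathcal G_i]\le\kappa$ for every $i$.

When the partial sums of the $\xi_j$ first pass a multiple of $2\kappa+1$, they overshoot it by at most $1$. By Markov's inequality, they go on to pass the next multiple with conditional probability at most $1/2$. So $P(\sum_j\xi_j>\Lambda)\le\eps/2$. For $a=(i,x)\in\mathcal B$, define
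\[
h_a=\frac\eps{\beta_a}\,\one\{X_i=x\}\,\phi_a\,\one\Big\{\sum_{j<i}\xi_j\le\Lambda\Big\}.
\]
This is a function of $\pa(Y)$ with values in $[0,1]$. Action $a$ does not change the law of the variables preceding $X_i$, so $E_ah_a\ge(\eps/\beta_a)(\beta_a-\eps/2)\ge\eps/2$.

Let $\pi$ be the distribution on $\mathcal B$ proportional to $z_a$, so that $\pi_a\le2z_a$. By \eqref{eq:zsmall}, for every value of $\pa(Y)$,
\begin{equation}\label{eq:overlap}
\sum_a\pi_ah_a\le\frac{2\lambda\eps}t\sum_i\xi_i\one\Big\{\sum_{j<i}\xi_j\le\Lambda\Big\}\le\frac{Q\eps}t.
\end{equation}
Because this bound is pointwise, it holds under any intervention whatsoever.

\paragraph{Change of measure.} Let $g_a=\gamma h_a$ with $\gamma^2=\eps/(32Q)$. By \eqref{eq:chain}, \eqref{eq:overlap} and $h_a^2\le h_a$,
\[
\sum_a\pi_a\KL(\PP^0,\PP^{g_a})\le4\gamma^2TQ\eps/t=1/8.
\]
So the $\pi$-average of the total variation distances is at most $1/4$. Let $F_a$ be the event that the recommended action $b$ has $E_bh_a\ge\eps/4$. For each fixed $b$, \eqref{eq:overlap} and Markov's inequality show that the actions $a$ with this property have $\pi$-measure at most $4Q/t\le1/4$. Hence $\sum_a\pi_a\PP^0(F_a)\le1/4$, and some $a$ has $\PP^{g_a}(F_a)\le1/2$. Under $r=\frac12+g_a$, the regret is at least $\gamma\eps/8\ge c\eps^{3/2}/\sqrt Q$. \qed

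\section{Technical Analysis}

\subsection{Proof of Lemma \ref{lem:rho}}\label{app:rho}

For $T'\ge T$, replacing $(T,\eps)$ by $(T',\eps\sqrt{T/T'})$ preserves the exponent in \eqref{eq:omega} and relaxes the constraint. This proves the monotonicity.

Write $t=T\eps^2$. Since $\Psi_a(1)\ge1/2$, the choice $z=1$ gives $\sum_a\omega_a\ge Je^{-2t}$ for $\eps\le1/2$. This proves the lower bound.

For the upper bound, let $q_a=P(p_a<1/m)$, so that $\sum_aq_a\le\bar m\le J$. We have $\Psi_a(z)\le\bar mz+q_a$. If $q_a\ge\bar mz$, then $ze^{-tz/\Psi_a(z)}\le ze^{-tz/(2q_a)}\le q_a/t$. Otherwise $z/\Psi_a(z)\ge\max\{z,1/(2\bar m)\}\ge z/2+1/(4\bar m)$, and then $ze^{-tz/\Psi_a(z)}\le e^{-t/(4\bar m)}/t$. Thus
\[
\sum_a\omega_a\le\frac{\bar m+Je^{-t/(4\bar m)}}t,
\]
which is less than $1$ for $t=4\bar m\log(eJ/\bar m)$. If this $t$ is at least $T$, the bound follows from $\rho_T\le1$. \qed

\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}

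Fix a value $x$ of $X_1$, and take $g_\pm=\pm\delta\one\{X_1=x\}$ with $\delta=1/(8\sqrt T)$. An action under which $X_1=x$ has probability $q$ has regret $\delta(1-q)$ under $g_+$ and $\delta q$ under $g_-$. By \eqref{eq:chain} and Pinsker's inequality, $\PP^{g_+}$ and $\PP^{g_-}$ are each within total variation $1/4$ of $\PP^0$. So the two expected regrets add up to at least $\delta/2$. This proves the first claim, and also the second when $J<16$.

Let $J\ge16$. At least $J/2$ actions $a=(i,x)$ have $P(X_i=x)\le1/2$, and one of them has $\PP^0(\hat A=a)\le2/J$. In an HCB let $h=\one\{X_i=x\}-P(X_i=x)$. In the other case let $h=\one\{X_i=x\}-p_a$. Then $E_ah\ge1/2$, and $E_bh\le0$ for all $b\ne a$. Take $g=\delta h$ with $\delta=\min\{1/4,\sqrt{\log(J/2)/(24T)}\}$. By \eqref{eq:chain} and \eqref{eq:fano}, $\PP^g(\hat A=a)\le1/6+1/3$. The regret is therefore at least $\delta/4$. \qed

\subsection{Proof of Lemma \ref{lem:plant}}\label{app:plant}

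Let $t=T\delta^2$, and note that $\delta\le1$. If $t<512\log(4J)$, the claim follows from Lem.~\ref{lem:base}. Assume the contrary.

Since $E_ah_a^2\ge\delta^2$, we have $y_a\le k_a/t$. An action with $k_a>t/256$ thus has $y_ae^{-k_a}\le e^{-k_a/2}\le1/(4J)$. Remove these actions from $\mathcal B$. The remaining ones satisfy
\[
\sum_ay_ae^{-k_a}\ge\frac14,\qquad y_a\le\frac1{256},\qquad E_bh_a\le\sqrt{k_a/T}\le\frac\delta{16}\quad(b\ne a).
\]

Fix an algorithm and let $F_a=\{\hat A=a\}\cup\{T_a>256Ty_a\}$. By Markov's inequality,
\[
\sum_ay_a\PP^0(F_a)\le\frac1{256}+\sum_a\frac{\EE^0T_a}{256T}\le\frac1{128}.
\]
So some $a\in\mathcal B$ has $\PP^0(F_a)\le e^{-k_a}/32$. Fix this $a$ and let $g=h_a/64$.

Stop the algorithm just before a play that would make $T_a$ exceed $256Ty_a$. The event $F_a$ is determined by the stopped run. By \eqref{eq:chain}, the divergence of the stopped run under $g$ from that under $0$ is at most $4(256k_a+k_a)/64^2\le k_a/2$. Then \eqref{eq:fano} gives
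\[
\PP^g(F_a)\le\frac{k_a/2+\log2}{k_a+\log32}\le\frac12.
\]
Under $r=\frac12+g$, the algorithm thus recommends some $b\ne a$ with probability at least $1/2$. Every such $b$ has $\mu_a-\mu_b\ge\frac1{64}\cdot\frac{15}{16}\delta$. \qed

\end{document}
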